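# Ranking among Saboteurs: Square-Root Regret against the Pure Security Value in Multi-Agent Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent cascading bandit of Guo et al. (2025), each of $M$ players supplies one of $L$ components for each of the $K$ positions of a list. In the hardest version, players see neither each other's actions nor each other's clicks. We further allow an unknown set of players to be saboteurs, who know the instance, see every honest player's state, and choose their components last. The benchmark is the pure security value: the largest click probability that the honest players could guarantee with a fixed list. We give an algorithm, `mCascadeAspire`, whose regret against this value is $\tilde O(K^2\sqrt{L^MT})$. It needs only $M,L,K,T$, a round counter and private coins. The dependence on $L^M$ and $T$ is optimal up to logarithms, and we do not know whether the factor $K^2$ is needed. Without saboteurs, the benchmark is the true optimum, and the same algorithm also has gap-dependent regret polylogarithmic in $T$. The click position is essential: if it is hidden and $L^{M-1}\ge 8K$ with $K$ even, one saboteur forces linear regret for a time exponential in $K$.

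**Keywords:** Cascading Bandits, Multiplayer, Information Asymmetry, Byzantine Players, Aspiration Learning

## 1 Introduction

In the cascade model, a user reads a ranked list from the top and clicks on the first attractive item. Kveton et al. (2015) turned this model into a bandit problem. Vial et al. (2022) showed that its minimax regret with $N$ items is $\tilde\Theta(\sqrt{NT})$.

Guo et al. (2025) introduced a team version in which every displayed item is assembled from components chosen by different players, such as a video, a title and a thumbnail. Following Chang et al. (2022), they study hidden actions (Problem A), private clicks (Problem B), and both together (Problem C). The underlying question is how much of a single learner's performance survives when a team cannot pool its information.

Their algorithms coordinate by making the players agree exactly. In Problem A, everyone computes the same indices. In Problem B, everyone obeys a signal sent through a deliberate deviation. In Problem C, everyone explores on a schedule until the empirical top-$K$ sets coincide. The last bound contains an additive constant that diverges as the gap closes, so it gives no worst-case rate. All three algorithms also rely on every player following the protocol. In Problem B, for instance, one false signal permanently deletes the best item.

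We show that a team can learn a list without exact agreement and without trusting its members.

**Our contribution.** We study Problem C with any number of omniscient saboteurs, and call this Problem D. Write $N=L^M$ for the number of joint items.

- **Saboteurs.** Honest players who know $M,L,K,T$ and share a round counter attain regret $\tilde O(K^2\sqrt{NT})$ against their pure security value (Theorem 3). They use no shared randomness, identities, common item ordering or signals. The saboteurs can prevent any higher value.
- **No saboteurs.** The same theorem gives a gap-free bound for Problem C itself, with ties allowed. The same algorithm also has regret $\tilde O(K^7N^2/\Delta)$, where $\Delta$ is the smallest positive gap of a list (Theorem 4).
- **Limits.** When $N/K$ is an integer at least 4 and $MT\ge N$, regret $\Omega(\sqrt{NT/M})$ is unavoidable. Against saboteurs, a bound polynomial in $K$ and $N$ is impossible if players see only whether a click occurred (Theorem 5). Thus Theorem 3 cannot follow from a method for cooperative bandits that uses only the scalar reward.

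**Related Works.** For ordinary bandits, Chang and Lu (2023) obtain $O(\sqrt{T\log T})$ regret in Problem B. The recent Problem C algorithms of Wang et al. (2026), for multiple clicks, and Nguyen et al. (2026), for Bernoulli rewards, use scheduled exploration and need a gap. The latter paper notes that ties cause linear regret.

In collision models, players can signal through rewards (Boursier and Perchet, 2019; Gan, 2026) or avoid communication by using shared randomness (Bubeck et al., 2021). Our saboteurs can mask a signal with their own components, and they see any shared seed. Ito et al. (2026) study regret against the pure maximin value for a single learner. Sun and Wang (2026) study security regret in team MDPs with hidden Byzantine agents.

Our algorithm belongs to the tradition of aspiration learning, in which a player switches when payoffs fall below a level set by past payoffs (Karandikar et al., 1998; Chasparis et al., 2013; Yongacoglu et al., 2019). Those works prove long-run convergence results. We also borrow two technical ideas. Exponentiating a stable score is the exponential mechanism of McSherry and Talwar (2007). Lemma 9 is an instance of Radzik's (1992) analysis of the discrete Newton method.

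## 2 Preliminaries and Problem Statements

### 2.1 Multi-Agent Cascading Bandits

Each of $M$ players has $L\ge2$ items. A *joint item* is an element of $[L]^M$, and joint item $e$ has an unknown attraction probability $\bar w(e)$. Let $N=L^M$ and $K\le N$.

In round $t\le T$, each player selects one of its items for each of $K$ positions. This produces a list $\mathbf A_t=(a_{t,1},\dots,a_{t,K})$ of joint items. As in Guo et al. (2025, Remark 2), a user who rejects an item also rejects its later copies. So put $p_{t,k}=0$ if $a_{t,k}$ occurs earlier in the list, and $p_{t,k}=\bar w(a_{t,k})$ otherwise. Let
$$q_{t,k}=\prod_{k'<k}(1-p_{t,k'}),\qquad f(\mathbf A_t)=1-q_{t,K+1}.$$
Player $i$ observes only its own click position $C^i_t\in\{1,\dots,K,\infty\}$. Conditionally on the entire past and on $\mathbf A_t$,
$$\mathbb P(C_t^i=k)=q_{t,k}\,p_{t,k}\qquad(k\le K).\tag{1}$$
In Problem C, the players' clicks are conditionally independent. The notation $\tilde O$ hides powers of $\log(NT)$. Note that $M\le\log_2N$.

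### 2.2 Extension to Saboteurs

**Problem D** *(Both asymmetries, with saboteurs).* The feedback is as in Problem C. An unknown nonempty set $H$ of $m$ players is honest. The other players act jointly and arbitrarily. They know $\bar w$, all past clicks and coin tosses, and the honest components of the current list. Only future randomness is hidden from them.

The *honest part* of a joint item is its restriction to $H$. The *pure security value* and the regret are
$$V^*=\max_{\mathbf A^H}\ \min_{\mathbf A^{[M]\setminus H}}f(\mathbf A),\qquad R_T=\mathbb E\sum_{t=1}^T\big(V^*-f(\mathbf A_t)\big).$$
Since the saboteurs move last, they can keep $f(\mathbf A_t)\le V^*$ in every round. If $H=[M]$, then $R_T$ is the usual regret of Problem C.

Define the *floor* of an honest part $h$ as $\min_z\bar w(h,z)$, where $z$ ranges over the saboteurs' components. Let $h_1,\dots,h_K$ be distinct honest parts with the $K$ largest floors $v_1,\dots,v_K$. We call them *targets*. If $L^m<K$, pad the sequence of floors with zeros. The *seat* of an honest part in a list is the first position at which it occurs.

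**Lemma 1** *We have $V^*=1-\prod_{j=1}^K(1-v_j)$. Moreover,*
$$p_{t,k}\ge v_j\quad\text{whenever $h_j$ has seat $k$ in round $t$.}\tag{2}$$

**Proof** The joint item at a seat cannot repeat an earlier joint item. This gives (2), and listing the targets then guarantees the stated value. Conversely, the saboteurs can complete all copies of each honest part with the same minimizing $z$. The click probability is then one minus the product of $1-\text{floor}$ over at most $K$ distinct parts. ■

**Remark 2** *The proof of Theorem 3 uses only (1) and (2). It therefore allows any dependence between the players' clicks within a round, and covers Problems A and B as well. It also allows an adversary to choose all the $p_{t,k}$ freely subject to (2). It does not allow different honest players to be given different click distributions.*

## 3 Main Results and Algorithms

### 3.1 Problem D: Learning among Saboteurs

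A player cannot tell which joint item produced a click, so our algorithm keeps no statistics about items. Instead it uses three ideas.

First, each player aspires to its own average click rate plus a bonus. Whenever regret is large, this aspiration falls below $V^*$ and becomes attainable.

Second, a shortfall is blamed on the weakest positions. Imagine raising every position whose click rate is below $\theta$ up to $\theta$. If the list would still miss the aspiration, then the positions below $\theta$ should change. We will show that this rule first spares the above-average targets. Once those are in place, it spares the above-average targets among the rest, and so on.

Third, a player redraws a blamed component with a probability that depends smoothly on the evidence. Saboteurs could split the team at a hard threshold. With the smooth rule, all honest players redraw at nearly the same rate, whatever the saboteurs do.

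Set
$$\ell=\lceil\log_2(2KNT)\rceil,\quad \sigma=6\sqrt\ell,\quad \eta=\frac1{8M\sigma},\quad \kappa=\frac\ell\eta,\quad \rho=\frac1{12MK^2\ell},$$
$$G=512KN\ell^3,\qquad Z=2G/\rho,\qquad b=16\kappa\sqrt{2KZ}.$$
Thus $b=O(K^2M^{3/2}\ell^{7/2}\sqrt N)$. We will use $\ell\ge M$ and $\ell\ge\lceil\log_2K\rceil+2$.

A *window* is a dyadic interval $\{(u-1)2^j+1,\dots,u2^j\}\subseteq[T]$. There are fewer than $2T$ windows, and each round lies in at most $\ell$ of them. For a window $I$ ending at round $t$, player $i$ computes
$$c^i_{I,k}=\#\{u\in I:C^i_u=k\},\qquad n^i_{I,k}=\#\{u\in I:C^i_u\ge k\},\qquad S^i_t=\#\{u\le t:C^i_u<\infty\}.$$
Its aspiration for $I$, and the click count after raising weak positions to $\theta$, are
$$\alpha^i_I=\frac{|I|}{t}\big(S^i_t+b\sqrt t\big),\qquad Y^i_I(\theta)=\sum_{k=1}^K\max\{c^i_{I,k},\ \theta n^i_{I,k}\}.\tag{3}$$
The score and the redraw probability of position $k$ are
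$$s^i_{I,k}=\max_{\theta\in[0,1]}\min\left\{\sqrt{\theta n^i_{I,k}}-\sqrt{c^i_{I,k}},\ \ \frac{\sqrt{\alpha^i_I}-\sqrt{Y^i_I(\theta)}}{\sqrt K}\right\},\tag{4}$$
$$r^i_{I,k}=\rho\,\frac{\exp(\eta s^i_{I,k})}{KT+\sum_{k'}\exp(\eta s^i_{I,k'})}.\tag{5}$$

**Algorithm 1:** `mCascadeAspire` (for player $i$)

1. Choose an arbitrary item for each position.
2. In each round $t=1,\dots,T$:
   - Play the current items and observe $C_t^i$.
   - Process the windows $I$ ending at $t$, from shortest to longest. For each $I$ and each position $k$, independently with probability $r^i_{I,k}$, replace the item at position $k$ by a uniform draw from $[L]$.

Besides its current items, a player stores only $O(K\log(2T))$ counters.

**Theorem 3** *Suppose that every honest player uses* `mCascadeAspire` *in Problem D. For every $\bar w$, every $H$ and every strategy of the saboteurs, with probability at least $1-2/T$,*
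$$\sum_{u=1}^t\big(V^*-f(\mathbf A_u)\big)\le2b\sqrt t\qquad\text{for all }t\le T.$$
*In particular, $R_T=O\big(K^2M^{3/2}\ell^{7/2}\sqrt{NT}\big)$.*

The proof is in Sections 4.1 and 4.2. Its main step shows that, while the aspiration is attainable, the total expected amount of redrawing is only $\tilde O(KN)$.

### 3.2 Problem C: No Saboteurs

When everyone is honest, let $\Delta$ be the smallest positive value of $V^*-f(\mathbf A)$ over all lists, including lists with repetitions. If there is no such list, the regret is zero. The optimal list need not be unique.

**Theorem 4** *If all players use* `mCascadeAspire`*, with the same parameters, then*
$$R_T=\tilde O\left(\min\left\{K^2\sqrt{NT},\ \frac{K^7N^2}{\Delta}\right\}\right).$$

### 3.3 Lower Bounds

**Theorem 5** *The following hold even if the honest players communicate freely.*

*(i) Suppose that $N/K\in\{4,5,\dots\}$ and $MT\ge N$. Every policy has $R_T=\Omega(\sqrt{NT/M})$ on some instance without saboteurs.*

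*(ii) Suppose that honest players observe only whether $C_t^i<\infty$. Let $K$ be even, $n=L^{M-1}\ge4K$, and $T\le\frac12\big(n/(4K)\big)^{K/2}$. Every policy has $R_T\ge T/8$ on some instance with a single saboteur.*

## 4 Regret Analysis

### 4.1 Problem D

We compare each player's counts with the *ideal* counts
$$c_{I,k}=\sum_{t\in I}q_{t,k}p_{t,k},\qquad n_{I,k}=\sum_{t\in I}q_{t,k},\qquad S_t=\sum_{u\le t}f(\mathbf A_u).$$
Define $\alpha_I,Y_I,s_{I,k},r_{I,k}$ from these counts by (3)–(5). Put $c_I=\sum_kc_{I,k}=\sum_{t\in I}f(\mathbf A_t)$.

The processing of one window by all honest players is a *step*. We use the following terms for a window and for its step.

- Its *mass* is $\sum_kr_{I,k}$, which is at most $\rho$.
- It is *flagged* if $\max_ks_{I,k}\ge\kappa$. Since $e^{\eta\kappa}\ge KT$, a flagged window has mass at least $\rho/2$. A window of length one has scores at most $1<\kappa$, so it is never flagged.
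- It is *accurate* if $e^{-1/(2M)}\le r^i_{I,k}/r_{I,k}\le e^{1/(2M)}$ for all $i\in H$ and all $k$.

**Lemma 6** *With probability at least $1-1/T$, every window is accurate.*

**Proof** Let $X$ be one of the observed counts and $\mu$ its ideal version. By (1) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, successive conditioning gives
$$\mathbb E\exp\big(z(X-\mu)-z^2\mu\big)\le1.$$
Put $x=4\ell$. Outside an event of probability $2\ell e^{-x}$, we therefore have $|X-\mu|\le z\mu+x/z$ for all $z\in\{1,\frac12,\dots,2^{1-\ell}\}$.

If $\mu\le x$, then $z=1$ gives $X\le3x$. Otherwise choose $z$ between $\sqrt{x/\mu}$ and $2\sqrt{x/\mu}$, which gives $|X-\mu|\le3\sqrt{x\mu}$. In both cases,
$$|\sqrt X-\sqrt\mu|\le3\sqrt x=\sigma.$$
There are at most $5MKT$ counts, and $10MKT\ell e^{-4\ell}\le5\cdot2^{-3\ell}\le1/T$.

Suppose that all these bounds hold. For each $\theta$, the first term in (4) differs from its ideal version by at most $2\sigma$. The quantity $\sqrt{\alpha^i_I}$ differs by at most $\sigma$. The quantity $\sqrt{Y^i_I(\theta)}$ is the Euclidean norm of a vector whose $K$ entries each differ by at most $\sigma$. So the second term in (4) also differs by at most $2\sigma$.

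Hence $|s^i_{I,k}-s_{I,k}|\le2\sigma$. By (5), the ratio $r^i_{I,k}/r_{I,k}$ lies between $e^{-4\eta\sigma}$ and $e^{4\eta\sigma}$, and $4\eta\sigma=1/(2M)$. ■

**Lemma 7** *If $I$ is not flagged, then $\sqrt{\min\{\alpha_I,|I|\}}\le\sqrt{c_I}+2\kappa\sqrt K$.*

**Proof** Suppose that the inequality fails. The function $Y_I$ is continuous, with $Y_I(0)=c_I$ and $Y_I(1)\ge n_{I,1}=|I|$. So some $\theta$ satisfies $\sqrt{Y_I(\theta)}=\sqrt{c_I}+\kappa\sqrt K$. At this $\theta$, the second term in (4) exceeds $\kappa$. By the triangle inequality,
$$\sqrt{Y_I(\theta)}\le\sqrt{c_I}+\sqrt K\,\max_k\big(\sqrt{\theta n_{I,k}}-\sqrt{c_{I,k}}\big)^+.$$
Thus the first term is at least $\kappa$ for some $k$, and $I$ is flagged. ■

We now round the floors. Let $x_j$ be $\min\{-\ln(1-v_j),\ell\}$ rounded down to a multiple of $1/(KT)$, and put $V=1-\exp(-\sum_jx_j)$. Then
$$1-e^{-x_j}\le v_j,\qquad V\le V^*\le V+1/T.$$
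For the last inequality, either some $x_j=\ell$ and $V\ge1-1/T$, or rounding changes the exponent by at most $1/T$.

Call a window *ambitious* if $\sqrt{\alpha_I}>\sqrt{V|I|}+\sqrt K/\eta$. The following lemma is proved in Section 4.2.

**Lemma 8** *With probability at least $1-1/T$, every sequence of consecutive steps that are accurate and not ambitious has total mass at most $G$.*

**Proof (Theorem 3)** Let $\mathcal G$ be the event on which the conclusions of Lemmas 6 and 8 both hold. Put $D_t=tV-S_t$. We claim that, on $\mathcal G$, $D_t\le\frac32b\sqrt t$ for all $t$.

Suppose that the claim first fails in round $t+1$. Since $D$ grows by at most one per round and $b\ge4$, we have $t\ge1$ and $D_t>\frac54b\sqrt t$. Let $\tau\ge0$ be the last time before $t$ with $D_\tau\le b\sqrt\tau$.

For a window $I$ ending at $u\in(\tau,t]$, we have $\alpha_I/|I|=V-(D_u-b\sqrt u)/u$. Therefore
$$V-\frac b{2\sqrt u}\le\frac{\alpha_I}{|I|}<V.\tag{6}$$
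These windows form consecutive steps, and none is ambitious. By Lemma 8, at most $2G/\rho=Z$ of them are flagged.

Partition $(\tau,t]$ into at most $2\ell$ windows. Repeatedly replace any flagged window in the partition by its two halves. This ends with a partition $\mathcal P$ into at most $2\ell+Z\le2Z$ unflagged windows.

For $I\in\mathcal P$, both $\alpha_I$ and $c_I$ are at most $|I|$. Lemma 7 then gives $\alpha_I-c_I\le4\kappa\sqrt{K|I|}$. By (6) and Cauchy–Schwarz,
$$\begin{aligned}D_t-D_\tau&=\sum_{I\in\mathcal P}(V|I|-\alpha_I)+\sum_{I\in\mathcal P}(\alpha_I-c_I)\\&\le\sum_{u=\tau+1}^t\frac b{2\sqrt u}+4\kappa\sqrt{2KZt}\\&\le b(\sqrt t-\sqrt\tau)+\frac b4\sqrt t.\end{aligned}$$
Hence $D_t\le\frac54b\sqrt t$, a contradiction.

It follows that $tV^*-S_t\le\frac32b\sqrt t+1\le2b\sqrt t$ on $\mathcal G$. The complement of $\mathcal G$ contributes at most $2$ to $R_T$. ■

### 4.2 Proof of Lemma 8

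We first divide the targets into levels. Let $U_0=[K]$. Let $\lambda_\nu$ be the average of $x_j$ over $j\in U_\nu$, or zero if $U_\nu$ is empty, and put
$$U_{\nu+1}=\{j\in U_\nu:x_j<\lambda_\nu\}.$$
The sequence $\lambda_\nu$ is nonincreasing. Let $\nu^*$ be the first index with $\lambda_{\nu^*}=0$.

**Lemma 9** *We have $\nu^*\le2\ell$.*

**Proof** Put $g_\nu=\sum_{j\in U_{\nu+1}}(\lambda_\nu-x_j)$, and suppose that $U_{\nu+1}\ne\emptyset$. Then $g_\nu=|U_{\nu+1}|(\lambda_\nu-\lambda_{\nu+1})$, so
$$g_{\nu+1}\le g_\nu-|U_{\nu+2}|(\lambda_\nu-\lambda_{\nu+1})=g_\nu\left(1-\frac{|U_{\nu+2}|}{|U_{\nu+1}|}\right).$$
Since $y(1-y)\le\frac14$, the product $g_\nu|U_{\nu+1}|$ falls by a factor of at least four at each level. Initially it is at most $K^2\ell$.

While $U_{\nu+1}\neq\emptyset$, the product is at least $1/(K^2T)$, because each term of $g_\nu$ is a positive multiple of $1/(|U_\nu|KT)$. Thus $U_{\nu+1}\ne\emptyset$ implies $4^\nu\le K^4T\ell\le4^{2\ell-2}$. In particular, $U_{2\ell}=\emptyset$. ■

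The next lemma shows that, once the earlier levels are seated, targets at the current level are almost never redrawn.

**Lemma 10** *Let $I$ be a window that is not ambitious, and let $\nu\le\nu^*$. Suppose that each $h_j$ with $j\notin U_\nu$ has a fixed seat throughout $I$. Put $\theta_\nu=1-e^{-\lambda_\nu}$. Then every position $k$ with $c_{I,k}\ge\theta_\nu n_{I,k}$ satisfies $r_{I,k}\le e\rho/(KT)$.*

**Proof** Assign the value $u_k=1-e^{-x_j}$ to the seat $k$ of each $h_j$ with $j\notin U_\nu$. Assign $u_k=\theta_\nu$ to the other $|U_\nu|$ positions. By the definition of $\lambda_\nu$,
$$\prod_k(1-u_k)=1-V.$$
Let $y_k=(u_kn_{I,k}-c_{I,k})^+$. By (2), $y_k=0$ at the seats just specified. Hence $Y_I(\theta_\nu)\ge c_I+\sum_ky_k$.

The cascade structure gives
$$n_{I,k+1}=n_{I,k}-c_{I,k}\le(1-u_k)n_{I,k}+y_k.$$
Iterating from $n_{I,1}=|I|$, we obtain
$$|I|-c_I=n_{I,K+1}\le(1-V)|I|+\sum_ky_k.$$
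Consequently $Y_I(\theta_\nu)\ge V|I|$.

Now take $k$ as in the statement. For $\theta\le\theta_\nu$, the first term in (4) is nonpositive. For $\theta\ge\theta_\nu$, the second term is at most $1/\eta$, because $Y_I$ is nondecreasing and $I$ is not ambitious. So $s_{I,k}\le1/\eta$, and (5) gives the claim. ■

Fix a starting step. Its *run* consists of the consecutive steps up to, but excluding, the first step that is inaccurate or ambitious. The run also ends at the horizon. Both the mass of a step and its membership in the run are determined before its coins are tossed.

We will twice use a standard restart argument. Suppose that, from every stopping time, the conditional expected mass remaining before some terminal time is at most $\mu>0$. Then
$$\mathbb P\big(\text{total mass before that time}>j(2\mu+1)\big)\le2^{-j}\qquad(j=0,1,\dots).\tag{7}$$
To see this, close a block of steps as soon as its mass exceeds $2\mu$. A closed block has mass at most $2\mu+1$. By Markov's inequality, each successive block closes with conditional probability at most $\frac12$.

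**Lemma 11** *Fix an honest part $h$. From any stopping time in a run, the conditional expected mass until $h$ occupies some position, or the run ends, is at most $15KN$.*

**Proof** Put $\pi_j=\binom mj(L-1)^j$. For $1\le d\le m$, define
$$\delta_d=\frac{Le^{1/M}}{d\,\pi_d}\sum_{j=d}^me^{2(j-d)/M}\pi_j,\qquad\psi(d)=\delta_1+\dots+\delta_d,$$
with $\delta_{m+1}=0$ and $\psi(0)=0$.

The ratio $\pi_{j+1}/\pi_j=(m-j)(L-1)/(j+1)$ decreases in $j$. Hence $\delta_d$ decreases in $d$, and $\psi$ is increasing and concave. The same ratio gives the identity
$$e^{-1/M}\frac dL\,\delta_d-e^{1/M}\frac{(m-d)(L-1)}L\,\delta_{d+1}=1.\tag{8}$$
Since $d\pi_d\ge m(L-1)$ and $\sum_j\pi_j\le N$, we also have $\psi(m)\le2e^2N<15N$.

Consider a position $k$ whose honest part differs from $h$ in $d\ge1$ coordinates. At an accurate step, write $r=r_{I,k}$. Let $X$ be the number of correct coordinates that become incorrect. Then
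$$\mathbb EX\le e^{1/M}r\,(m-d)(L-1)/L.$$
Let $B$ be the event that exactly one honest player redraws this position, and that it corrects an incorrect coordinate. Every redraw probability is at most $\rho$, and $M\rho\le1/(12M)$. Therefore
$$\mathbb P(B)\ge e^{-1/(2M)}r\,\frac dL\,(1-M\rho)\ge e^{-1/M}r\,\frac dL.$$
By monotonicity and concavity, $\psi(d)$ changes by at most $X\delta_{d+1}-\delta_d\mathbb 1_B$. By (8), its expected change is at most $-r$.

Sum $\psi$ over the $K$ positions. This sum lies in $[0,15KN]$. While $h$ is absent, it decreases in conditional expectation by at least the mass of each step. Optional stopping completes the proof. ■

**Proof (Lemma 8)** Starting from any stopping time in a run, divide the rest of the run into *trials*. Trials are used only in the analysis.

A trial begins at stage $0$, with no target *held*. During stage $\nu<\nu^*$, each $h_j$ with $j\in U_\nu\setminus U_{\nu+1}$ becomes held as soon as it occupies a position, possibly at once. These indices have $x_j\ge\lambda_\nu>0$, so none of them is padding. When all these targets are held, the next stage begins. Stage $\nu^*$ has no successor.

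The trial *fails* when an honest player redraws the seat of a held target. A new trial then begins.

*Stale windows.* Until failure, a held target remains in the list. Its seat can change only by moving earlier, when a new copy appears above it. Call it a *seating* when a target becomes held or a held target's seat moves. A trial has at most $K^2$ seatings.

Call a window *stale* if a seating of the current trial occurred after the window's first round and before its step. A seating between rounds $t$ and $t+1$ can make only windows containing $t$ stale. So a trial has at most $K^2\ell$ stale windows.

*Probability of failure.* Consider a window $I$ that is processed during stage $\nu$ and is not stale. Every held target occupied its present seat throughout $I$. All $h_j$ with $j\notin U_\nu$ are held, and every held target has $x_j\ge\lambda_\nu$. By (2), Lemma 10 applies to the seat of every held target.

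Since the step is accurate, it causes failure with conditional probability at most
$$MK\cdot e^{1/2}\cdot\frac{e\rho}{KT}=\frac{e^{3/2}M\rho}T.$$
A stale step causes failure with conditional probability at most $M\rho$, because $\sum_kr^i_{I,k}\le\rho$. There are fewer than $2T$ steps. On every path, these conditional probabilities therefore sum over the trial to at most
$$M\rho\,(K^2\ell+9)\le\tfrac12.$$
Thus each trial fails with conditional probability at most $\frac12$.

*Mass of a trial.* Fix a stage $\nu<\nu^*$ and one of its targets. By Lemma 11 and (7), the mass before that target first appears exceeds $31KNj$ with probability at most $2^{-j}$. The stage waits for at most $K$ targets. Its expected mass is therefore at most
$$31KN\sum_{j\ge0}\min\{1,K2^{-j}\}\le31KN\ell.$$

In stage $\nu^*$ we have $\theta_{\nu^*}=0$. So Lemma 10 applies to every position in every window that is not stale. The mass of this stage is at most $K^2\ell\rho+2e\rho\le1$.

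By Lemma 9, a trial has conditional expected mass at most $62KN\ell^2+1\le63KN\ell^2$.

*Mass of the run.* The expected number of trials is at most two. Hence, from any stopping time, the expected remaining mass of the run is at most $126KN\ell^2$.

Apply (7) with $j=2\ell$. Since $2\ell(252KN\ell^2+1)\le G$, the run has mass greater than $G$ with probability at most $4^{-\ell}$. A union bound over the fewer than $2T$ starting steps finishes the proof. ■

### 4.3 Problem C

**Proof (Theorem 4)** The first bound is Theorem 3. For the second, we may assume $\Delta>2/T$, since otherwise $R_T\le T\le2/\Delta$. As $V^*\ge\Delta$, we then have $V\ge V^*/2$.

We first count ambitious windows. Without saboteurs, $S_t\le tV^*$. A window ending at $t$ thus has $\alpha_I\le|I|(V+2b/\sqrt t)$, and
$$\sqrt{\alpha_I}-\sqrt{V|I|}\le b\sqrt{|I|/(Vt)}.$$
If it is ambitious, the integer $t/|I|$ is less than $\eta^2b^2/(KV)=512\ell^2Z/V$. So there are at most $512\ell^3Z/V$ ambitious windows.

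On $\mathcal G$, the total mass of all steps is consequently at most
$$W=(512\ell^3Z/V+1)(G+1).$$
At most $2W/\rho=O(\ell^3Z^2/V^*)$ windows are flagged.

Let $J$ be the total number of redraws. Count only those at accurate steps whose cumulative mass, including the step itself, is at most $W$. These conditions are determined before the coins are tossed, so this count has expectation at most $2MW$. On $\mathcal G$ it equals $J$. Hence $\mathbb E[J\mathbb 1_{\mathcal G}]\le2MW\le W/\rho$.

Work on $\mathcal G$, and put $t_0=4b^2/\Delta^2$. By Theorem 3, the rounds up to $t_0$ cost at most $4b^2/\Delta$. The same theorem shows that a window ending at $t>t_0$ has
$$\alpha_I/|I|\ge V^*-b/\sqrt t\ge V^*-\Delta/2.$$
Split the rounds after $t_0$ into at most $J+1$ intervals on which the list is constant. Partition each into windows, and halve flagged windows as before. This produces at most $2\ell(J+1)+2W/\rho$ unflagged windows.

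Suppose that the list on one of these windows has gap $\Delta_I\ge\Delta$. Lemma 7 gives
$$\frac{\Delta_I\sqrt{|I|}}{4\sqrt{V^*}}\le\sqrt{|I|}\left(\sqrt{V^*-\Delta_I/2}-\sqrt{V^*-\Delta_I}\right)\le2\kappa\sqrt K.$$
The regret on this window is therefore $|I|\Delta_I\le64\kappa^2KV^*/\Delta$. Summing and taking expectations,
$$R_T=O(\kappa^2K\ell^4Z^2/\Delta)=\tilde O(K^7N^2/\Delta).\qquad■$$

### 4.4 Lower Bounds

We use Theorem 1 of Vial et al. (2022). It states that if $N/K\in\{4,5,\dots\}$ and $T'\ge N$, then every single-agent policy that lists $K$ distinct items out of $N$ has regret $\Omega(\sqrt{NT'})$ over $T'$ rounds on some instance. As usual for bounds proved by averaging over instances, it also applies to randomized policies.

**Proof (Theorem 5)** (i) A single agent can simulate one round of the team by displaying the team's list $M$ times. If the list has repetitions, the agent deletes the later copies and pads the end with unused items. It reports clicks by their original positions, and reports a click on padding as no click. This reproduces (1) and does not increase the regret of any display. Hence, on some instance, $MR_T=\Omega(\sqrt{NMT})$.

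(ii) Let $\mathcal S$ be a uniformly random $K$-subset of the $n$ honest parts. Choose $p$ with $(1-p)^K=\frac14$. Set
$$\bar w(h,1)=p\,\mathbb 1\{h\in\mathcal S\},\qquad\bar w(h,z)=p\quad(z\ne1).$$
By Lemma 1, $V^*=\frac34$.

Suppose that the honest list has $d$ distinct parts, of which $o$ lie in $\mathcal S$. If $o>K/2$, the saboteur plays item 1 everywhere, and the regret of the round is nonnegative.

Otherwise, the saboteur selects $\min\{d,K/2\}-o$ of the listed parts outside $\mathcal S$. It completes all copies of these with item 2, and all other parts with item 1. The click probability is then
$$1-(1-p)^{\min\{d,K/2\}}\le\tfrac12,$$
which does not depend on $\mathcal S$.

Consider a reference process that uses this click probability in every round. Its lists are independent of $\mathcal S$. It can be coupled to agree with the real process up to the first list with $o>K/2$. Any fixed list has $o>K/2$ with probability at most
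$$\binom K{K/2}\left(\frac Kn\right)^{K/2}\le\left(\frac{4K}n\right)^{K/2}.$$
So with probability at least $\frac12$, no such list occurs in $T$ rounds. In that case every round costs at least $\frac14$. Averaging over $\mathcal S$ gives an instance with $R_T\ge T/8$. ■

## 5 Conclusion

A team with hidden actions and private clicks can learn a ranked list without signals or shared secrets, even when some of its members work against it. Against the pure security value, `mCascadeAspire` matches the single-agent minimax rate up to logarithms and a factor $K^2$. Without saboteurs, it gives a gap-free guarantee for Problem C and polylogarithmic regret on every fixed instance.

We have not determined the optimal dependence on $K$, and we do not claim that the factor $N^2$ in Theorem 4 is optimal. The constants were chosen to keep the proofs short. They are too large for direct practical use, and we report no experiments.
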